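# DIMENSION-FREE PERFORMANCE ANALYSIS OF THE FORGETTING FACTOR RLS ALGORITHM WITH LINEARLY GENERATED REGRESSORS

Claude

*Autonomous unpublished manuscript*

## SUMMARY

The recursive least squares (RLS) algorithm with forgetting factor $\lambda=1-\mu$ is studied when the number $d$ of parameters grows with the memory $1/\mu$. The regressors come from a time-invariant linear filter whose normalized impulse response decays exponentially after $n$ lags. The filter is driven by independent innovations of fixed dimension with sixteen moments. The regressors may depend on past measurement noise, but not on the parameter increments.

Three results are proved. (1) If $\mu n$ is below a constant and $P(0)$ is comparable to the inverse regressor covariance, the normalized $P$-matrix is bounded, independently of $d$, on random vectors that are polynomials of degree at most four in the innovations. (2) The classical expression for the error covariance then has relative error $O(\sqrt{\mu n})$ in a weighted trace norm, at all times and for every speed of parameter variation. No factor $\log d$ appears. (3) For arbitrary regressors of bounded power, independent of the parameter increments, the normalized lag error obeys a sharp lower bound. For small $\mu$ this bound is $c\coth c$ times the classical value, where $c=d\log(1/\lambda)$. Consequently, when $n=O(d)$ and $\mu\to0$, the classical expression is uniformly asymptotically exact if and only if $\mu d\to0$.

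KEY WORDS  Least squares  Tracking  High-order models  Long adaptive filters  Random matrices

## 1. INTRODUCTION

Let the observations be described by

$$y(t)=\varphi^{\mathrm T}(t)\theta(t-1)+e(t),\qquad \theta(t)=\theta(t-1)+\gamma w(t),\qquad t\ge1 \tag{1}$$

with regressor $\varphi(t)\in\mathbb R^d$, noise $e(t)$ and parameter increments $\gamma w(t)$. The RLS estimate with forgetting factor $\lambda=1-\mu\in(0,1)$ is

$$\hat\theta(t)=\hat\theta(t-1)+\mu P(t)\varphi(t)[y(t)-\varphi^{\mathrm T}(t)\hat\theta(t-1)] \tag{2}$$

$$R(t)=\lambda R(t-1)+\mu\varphi(t)\varphi^{\mathrm T}(t),\qquad P(t)=R^{-1}(t) \tag{3}$$

where $R(0)>0$ is deterministic. Put $\tilde\theta(t)=\theta(t)-\hat\theta(t)$ and $\Pi(t)=E[\tilde\theta(t)\tilde\theta^{\mathrm T}(t)]$. If $S$, $R_e$ and $R_w$ are the covariances of $\varphi$, $e$ and $w$, the algorithm is customarily tuned by means of the steady state formula

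$$\Pi(t)\approx\Pi_*\triangleq\tfrac12\left(\mu R_eS^{-1}+\mu^{-1}\gamma^2R_w\right) \tag{4}$$

Guo, Ljung and Priouret [1] justified (4) and its transient version with an error of relative order $\sqrt\mu$, and Guo and Ljung [2] treated general algorithms. Their constants depend on $d$. However, (4) is also used for models with very many parameters, and the frequency domain theory of Gunnarsson and Ljung [3] lets $d$ tend to infinity. One would therefore like to know how many parameters a given memory can support.

Most of what is known about growing $d$ concerns ordinary least squares with $N$ samples and constant parameters. For autoregressions, Berk [4] assumed $d^3/N\to0$, and Ing and Wei [5] assumed $d^{2+\delta}=O(N)$. For finite impulse response (FIR) models, Djehiche, Mazhar and Rojas [6] need $N$ of order $d\log d$. The results of Oliveira [7] and Mourtada [8] have no logarithm, but they require independent regressors.

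For a delay line the logarithm reflects a real obstacle. Onatski and Kargin [9] showed that, with Gaussian white input, the smallest eigenvalue of the sample covariance matrix tends to zero whenever $d/N$ has a positive limit, however small. A bound on $\|P(t)\|$ in terms of $\mu d$ alone is thus not to be expected. Such a norm bound is the basis of Reference 1, whose Remark (d) leaves open how performance could be analysed without one.

In Section 2 we show that $P(t)$ is nevertheless bounded on the vectors to which the algorithm applies it. These vectors are dependent on $P(t)$, but they are polynomials of low degree in the innovations, and that is enough. Section 3 gives sharp lower bounds for the tracking error in every dimension. Section 4 proves the approximation theorem and identifies $\mu d\to0$ as its exact range of validity for regressors with memory of order $d$.

We write $\|X\|$ for the Euclidean or spectral norm and $\|X\|_p=(E\|X\|^p)^{1/p}$. The Frobenius norm is $\|X\|_F$, and $\|X\|_{\rm tr}$ is the sum of the singular values. Inequalities between Hermitian matrices are in the semidefinite order.

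## 2. THE BOUNDEDNESS OF $P(t)$ ON POLYNOMIAL VECTORS

Fix an integer $m$ and constants $K\ge1$ and $\rho\in(0,1)$. We use the following conditions.

**(A1)** The innovations $\xi(t)\in\mathbb R^m$, $t\in\mathbb Z$, are independent, with mean zero, covariance $I$ and $E\|\xi(t)\|^{16}\le K$.

**(A2)** For deterministic $d\times m$ matrices $H_j$ and an integer $n\ge1$,

$$\varphi(t)=\sum_{j\ge1}H_j\xi(t-j),\qquad S=\sum_{j\ge1}H_jH_j^{\mathrm T}>0,\qquad \|S^{-1/2}H_j\|\le K\rho^{\,j-n}\quad(j>n)$$

**(A3)** $K^{-1}S\le R(0)\le KS$.

The letter $C$ denotes constants that depend only on $m$, $K$ and $\rho$. A random vector $v\in L_4$ with values in $\mathbb R^d$ will be called *polynomial* if it is an $L_2$-limit of polynomials of degree at most four in the innovations.

The change of co-ordinates $\varphi\to S^{-1/2}\varphi$, $\theta\to S^{1/2}\theta$ preserves (1)–(3). **In the lemmas and proofs that use (A2) we therefore take $S=I$.** Then $\|H_j\|\le1$ and $d=\sum_j\|H_j\|_F^2\le Cn$.

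Our starting point is an excitation property of a delay line. It resembles condition $E_1(1)$ of Reference 1, which goes back to Macchi and Eweda [10], but the expectation is taken before the norm. The proof is in Appendix I.

### Lemma 1

Assume (A1), and for $\nu\ge1$ let $\psi(k)=[\xi^{\mathrm T}(k-1),\dots,\xi^{\mathrm T}(k-\nu)]^{\mathrm T}$. There is an integer $L$, depending only on $m$, such that for all $\nu$ and $s$

$$E\Big[\Big(\frac1\nu\sum_{k=s+1}^{s+L\nu}\psi(k)\psi^{\mathrm T}(k)+\nu^{-1/5}I\Big)^{-1}\Big]\le CI$$

For the rest of this section assume (A1)–(A3). Let $\nu$ be an integer, to be chosen later, and put

$$\varepsilon=\nu^{-1/5},\qquad \ell=(L+1)\nu,\qquad h=4\ell$$

We require

$$\nu\ge\max(2n,\nu_0),\qquad \mu\ell\le1/30 \tag{5}$$

where $\nu_0=\nu_0(m,K,\rho)$ is sufficiently large. In particular $\lambda^{10\ell}\ge2/3$ and $\lambda^h\ge1/2$.

Define the truncated regressor $\varphi^\circ(k)=H\psi(k)$, where $H=[H_1,\dots,H_\nu]$. By (A2) we have $\frac12I\le HH^{\mathrm T}\le I$ and

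$$\|\varphi(k)-\varphi^\circ(k)\|\le K\rho^{\nu/2}\zeta(k-\nu-1),\qquad \zeta(s)\triangleq\sum_{j\ge0}\rho^j\|\xi(s-j)\| \tag{6}$$

For an interval $J=(s,s+\ell]$ set

$$Y_J=\frac1\nu\sum_{k=s+\nu+1}^{s+\ell}\varphi^\circ(k)\varphi^{\circ\mathrm T}(k)+\varepsilon I$$

This matrix depends only on the innovations in $J$. Let $H^+=H^{\mathrm T}(HH^{\mathrm T})^{-1}$, so that $\|H^+\|^2\le2$. For any $Y>0$, the Schwarz inequality applied to $x^{\mathrm T}z=(H^+x)^{\mathrm T}H^{\mathrm T}z$ gives $(HYH^{\mathrm T})^{-1}\le H^{+\mathrm T}Y^{-1}H^+$. Hence Lemma 1 yields

$$E[Y_J^{-1}]\le C_1I \tag{7}$$

with $C_1=C_1(m,K)$. A first consequence, proved in Appendix II, is a crude bound that grows with $d$.

### Lemma 2

Under (5), $E\|P(t)\|^{10}\le Cd(\mu\nu)^{-10}$ for all $t\ge0$.

Now fix $t$ and let $N=\lfloor t/h\rfloor$. Introduce two staggered families of intervals,

$$D_i=(t-(i+1)h,\ t-ih],\quad 0\le i\le N,\qquad I_j=(t-jh-h/2,\ t-jh+h/2],\quad 0\le j\le N+1$$

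Define

$$X_i=\frac1\nu\sum_{k\in D_i,\ k\ge1}\lambda^{t-ih-k}\varphi^\circ(k)\varphi^{\circ\mathrm T}(k)+\Lambda_i$$

where $\Lambda_i=\varepsilon I$ for $i<N$ and $\Lambda_N=\varepsilon I+(\mu\nu)^{-1}\lambda^{t-Nh}R(0)$. Then $X_N\ge I/(2K)$, and $X_i$ depends only on the innovations in $I_i\cup I_{i+1}$.

Let $E_j$ denote integration over the innovations in $I_j$, all others being held fixed. For random vectors in $L_4$ write

$$\langle f,g\rangle=E[f^{\mathrm T}g],\qquad |f|_i^2=\langle f,X_if\rangle$$

The next lemma is a form of the matrix $A_2$ condition of Treil and Volberg [11].

### Lemma 3

There is $K_1=K_1(m,K,\rho)\ge1$ such that under (5), for $0\le i\le N$, $j\in\{i,i+1\}$ and $f\in L_4$,

$$\|E_jf\|_2\le K_1|f|_i,\qquad |E_jf|_i\le K_1|f|_i$$

*Proof.* Hold the innovations outside $I_j$ fixed. We first show that every vector $g$ that is affine in the remaining innovations satisfies

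$$E_j[g^{\mathrm T}X_i^{-1}g]\le CE_j\|g\|^2 \tag{8}$$

For $i=N$ this follows from $X_N\ge I/(2K)$. For $i<N$, split $D_i\cap I_j$ into two intervals $J$ and $J'$ of length $\ell$. Then $X_i\ge Y_J/2$ and $X_i\ge Y_{J'}/2$. Write $g=g_1+g_2$, where $g_2$ collects the terms linear in the innovations of $J$. The two parts are orthogonal, $g_1$ is independent of $Y_J$, and $g_2$ is independent of $Y_{J'}$. Since

$$g^{\mathrm T}X_i^{-1}g\le4g_1^{\mathrm T}Y_J^{-1}g_1+4g_2^{\mathrm T}Y_{J'}^{-1}g_2$$

(8) follows from (7). By the Schwarz inequality,

$$|E_j[g^{\mathrm T}f]|^2\le C\,E_j\|g\|^2\,E_j[f^{\mathrm T}X_if] \tag{9}$$

Taking $g$ constant and then integrating over the other innovations proves the first assertion.

Next write $X_i=\Phi^{\mathrm T}\Phi+\Lambda_i$, where the rows of $\Phi$ are the weighted regressors. Then

$$\Phi_0\triangleq\Phi-E_j\Phi=\sum_{s\in I_j}\sum_{\alpha=1}^m\xi_\alpha(s)\Phi_{s\alpha}$$

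The non-zero rows of $\Phi_{s\alpha}$ are distinct columns of $H$, multiplied by numbers not exceeding $\nu^{-1/2}$. Hence $\sum_{s,\alpha}\|\Phi_{s\alpha}\|^2\le mh/\nu\le C$, and so

$$E_j[\Phi_0^{\mathrm T}\Phi_0]\le CI,\qquad E_j[\Phi_0\Phi_0^{\mathrm T}]\le CI$$

Using $g=\Phi_0^{\mathrm T}z$ in (9) and maximizing over unit vectors $z$, we get $\|E_j[\Phi_0f]\|_2\le C|f|_i$. Each term on the right of

$$\Phi E_jf=\Phi_0E_jf+E_j[\Phi f]-E_j[\Phi_0f]$$

therefore has $L_2$-norm at most $C|f|_i$. Finally, $\langle E_jf,\Lambda_iE_jf\rangle\le\langle f,\Lambda_if\rangle$ by Jensen's inequality. □

### Theorem 1

There is $c_0=c_0(m,K,\rho)\in(0,1)$ with the following property. If (A1)–(A3) hold and $\mu n\le c_0$, then for every $t\ge0$ and every polynomial vector $v$

$$\|S^{1/2}P(t)S^{1/2}v\|_2\le C\|v\|_4$$

*Proof.* Put $\kappa=1/(5K_1)$, $c_1=\kappa/[30(L+1)]$ and $\nu=\lfloor c_1/\mu\rfloor$. If $c_0$ is small enough, then (5) holds and

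$$\mu\nu\ge c_1/2,\qquad \lambda^h\ge1-\kappa \tag{10}$$

Set $a_i=\mu\nu\lambda^{ih}$, $R^\circ=\sum_{i=0}^Na_iX_i$ and $f=(R^\circ)^{-1}v$. Since $R^\circ\ge\mu\nu\varepsilon I$, we have $\|f\|\le C\|v\|/\varepsilon$, and so $f\in L_4$. The main step is to prove

$$\|f\|_2\le C\|v\|_2 \tag{11}$$

The $E_j$ are commuting orthogonal projections. They split $L_2$ into the orthogonal subspaces of the Hoeffding decomposition [12],

$$\mathcal H_A=\text{range of }\prod_{j\in A}(I-E_j)\prod_{j\notin A}E_j,\qquad A\subset\{0,\dots,N+1\}$$

A polynomial vector has no component in $\mathcal H_A$ when $|A|>4$. Define

$$W_j=E_j+(1-\kappa)^{-1/2}(I-E_j),\qquad W=\prod_jW_j$$

Then $W_j^2=(I-\kappa E_j)/(1-\kappa)$, and $W^2$ acts on $\mathcal H_A$ as multiplication by $(1-\kappa)^{-|A|}$. Testing the equation $R^\circ f=v$ against $W^2f$ gives

$$\sum_{i=0}^Na_i\langle W^2f,X_if\rangle=\langle f,W^2v\rangle\le(1-\kappa)^{-4}\|f\|_2\|v\|_2 \tag{12}$$

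Let $f_i=\prod_{j\ne i,i+1}W_jf$. The operators in this product are self-adjoint and commute with multiplication by $X_i$. By the second assertion of Lemma 3,

$$\begin{aligned}\langle W^2f,X_if\rangle&=(1-\kappa)^{-2}\langle(I-\kappa E_i)(I-\kappa E_{i+1})f_i,\ X_if_i\rangle\\&\ge(1-2\kappa K_1-\kappa^2K_1^2)\,|f_i|_i^2\ \ge\ \tfrac12|f_i|_i^2\end{aligned}$$

Since $E_iW_i=E_i$ and $\|W_j\|^2\le5/4$, the first assertion of Lemma 3 gives $|f_i|_i^2\ge C^{-1}\|E_iWf\|_2^2$. For $i=N$ we have the stronger bound $|f_N|_N^2\ge C^{-1}\|Wf\|_2^2$, because $X_N\ge I/(2K)$. The left-hand side of (12) is therefore at least

$$C^{-1}\langle Wf,GWf\rangle,\qquad G\triangleq\sum_{i<N}a_iE_i+a_NI$$

On $\mathcal H_A$ the operator $G$ is a scalar, and this scalar is at least $\mu\nu\lambda^{h|A|}$. Indeed, either $N\le|A|$, or some index $i\le|A|<N$ lies outside $A$. By (10), $W^2G\ge(c_1/2)I$. Hence (12) implies (11).

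It remains to return from $R^\circ$ to $R(t)$. We have $R^\circ-R(t)=\varepsilon'I+\Theta$, where

$$\varepsilon'=\varepsilon\sum_ia_i\le\frac{\varepsilon\mu\nu}{1-\lambda^h}\le\varepsilon,\qquad \Theta=\mu\sum_{k=1}^t\lambda^{t-k}[\varphi^\circ(k)\varphi^{\circ\mathrm T}(k)-\varphi(k)\varphi^{\mathrm T}(k)]$$

By (6), (A1) and $\sum_j\|H_j\|\le C\nu$, we get $\|\Theta\|_8\le C\nu\rho^{\nu/2}$. Write $P=P(t)$. From $Pv=f+P(\varepsilon'I+\Theta)f$ and $\varepsilon\|P\|\le1+\varepsilon^2\|P\|^2$ we obtain

$$\|Pv\|\le2\|f\|+C\big(\varepsilon\|P\|^2+\varepsilon^{-1}\|P\|\,\|\Theta\|\big)\|v\|$$

Lemma 2 and $d\le C\nu$ give $\|P\|_8\le C\nu^{1/10}$. The expression in parentheses thus has $L_4$-norm at most $C$. The theorem follows from (11) and the Hölder inequality. □

### Remarks and discussion

(a) The use of an exponential weight is borrowed from the Combes–Thomas method [13] for Schrödinger operators. Here the weight measures on how many blocks of innovations a vector depends. In the lower bound for the quadratic form, each additional block costs a factor $\lambda^h$, and the weight compensates for this loss.

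(b) If $\varphi(t)$ is any linear function of the last $n$ innovations, (A2) only requires $S>0$. No bound on the eigenvalue spread of $S$ is needed.

(c) Let a vector signal be obtained from $\xi$ by a fixed, causal, exponentially stable filter, and let its spectral density be bounded below by a positive multiple of $I$. If $\varphi(t)$ consists of distinct components of this signal at lags between $1$ and $n$, then $S$ is uniformly positive definite, and (A2) holds with $K$ and $\rho$ independent of $n$. This covers FIR regressors with coloured input. It also covers stable AR and ARX systems with constant parameters, in open loop or under stabilizing linear feedback, when the joint input–output spectrum is non-singular.

## 3. LOWER BOUNDS FOR THE TRACKING ERROR

Conditions (A1)–(A3) are not used in this section. The bounds rest on the fact that an observation corrects the estimate in one direction only, while the parameters drift in all directions.

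### Lemma 4

Let $Z(t)$, $t\ge1$, be random positive definite $d\times d$ matrices. For $t\ge2$, suppose that $Z(t)-I$ is positive definite and agrees with $Z(t-1)$, as a quadratic form, on some subspace of dimension $d-1$. Suppose also that

$$a\triangleq\limsup_{T\to\infty}\frac1T\sum_{t=1}^TE\operatorname{tr}Z(t)<\infty$$

and put $z=a/d-(d+1)/2$. Then $z\ge0$. Moreover, for $g(x)=-\log x$ and for $g(x)=1/x$, with $g(0)=\infty$,

$$\liminf_{T\to\infty}\frac1T\sum_{t=2}^TE\operatorname{tr}[g(Z(t)-I)-g(Z(t))]\ge g(z)-g(z+d)$$

*Proof.* Let $z_1(t)\le\dots\le z_d(t)$ be the eigenvalues of $Z(t)$. Cauchy's interlacing theorem gives $z_{j+1}(t)\ge z_j(t-1)+1$. The averages

$$b_j=\frac1T\sum_{t=1}^TEz_j(t+j)$$

therefore satisfy $b_1>1$ and $b_{j+1}\ge b_j+1$. Define $\bar z_T>0$ by $\sum_j(\bar z_T+j)=\sum_jb_j$. Then $\limsup_T\bar z_T\le z$.

The function $q(x)=g(x-1)-g(x)$ is positive and convex on $(1,\infty)$. The sequences $q'(\bar z_T+j)$ and $b_j-\bar z_T-j$ are both non-decreasing in $j$, and the second has sum zero. By Chebyshev's sum inequality their scalar product is non-negative. Jensen's inequality and convexity now give

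$$\frac1T\sum_{t=2}^{T+d}E\operatorname{tr}q(Z(t))\ge\sum_jq(b_j)\ge\sum_jq(\bar z_T+j)=g(\bar z_T)-g(\bar z_T+d)$$

The last expression decreases in $\bar z_T$, and the lemma follows. □

### Theorem 2

Let $\gamma>0$.

(i) Let $\{\varphi(t)\}$ be any process with $\sup_tE\|\varphi(t)\|^2<\infty$. Let the $w(t)$ be uncorrelated, with mean zero and covariance $R_w>0$, and let $\{w(t)\}$ be independent of $(\{\varphi(t)\},\{e(t)\},\tilde\theta(0))$. Then the RLS error satisfies, with $c=d\log(1/\lambda)$,

$$\limsup_{T\to\infty}\frac1T\sum_{t=1}^TE[\tilde\theta^{\mathrm T}(t)R_w^{-1}\tilde\theta(t)]\ge\frac{\gamma^2d}{2}\,(d\coth c+1) \tag{13}$$

(ii) Let $\theta(0)$, $e(t)\sim N(0,R_e)$ and $w(t)\sim N(0,I)$, $t\ge1$, be independent and Gaussian, with $R_e>0$. Let $\varphi(t)$ be any function of the past observations and of an independent randomization, with $E\|\varphi(t)\|^2\le d$. Then every estimator based on the data up to time $t$ satisfies

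$$\limsup_{T\to\infty}\frac1T\sum_{t=1}^TE\|\tilde\theta(t)\|^2\ge d\gamma\sqrt{R_e+d^2\gamma^2/4}+\frac{d\gamma^2}{2} \tag{14}$$

(iii) Both bounds are attained by RLS for suitable regressors: (13) with $e=0$ for every $\lambda$, and (14) for a suitable $\lambda$.

*Proof.* (i) By a change of co-ordinates we may take $R_w=I$. From (1)–(3),

$$\tilde\theta(t)=F(t)\tilde\theta(t-1)-\mu P(t)\varphi(t)e(t)+\gamma w(t) \tag{15}$$

where

$$F(t)=I-\mu P(t)\varphi(t)\varphi^{\mathrm T}(t)=\lambda P(t)R(t-1)$$

Conditioning on everything except $w$ shows that $E\|\tilde\theta(t)\|^2\ge\gamma^2E\operatorname{tr}Z(t)$, where

$$Z(t)=F(t)Z(t-1)F^{\mathrm T}(t)+I,\qquad Z(1)=I$$

We may assume that $a<\infty$. The matrix $F(t)$ is invertible, and $F^{\mathrm T}(t)x=x$ whenever $x^{\mathrm T}P(t)\varphi(t)=0$. Hence Lemma 4 applies. For $g=-\log$,

$$\sum_{t=2}^T\operatorname{tr}[g(Z(t)-I)-g(Z(t))]=2c(T-1)+\log\det Z(T)+2\log\frac{\det R(T)}{\det R(1)}$$

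We have $E\operatorname{tr}Z(T)=O(T)$, $E\operatorname{tr}R(T)=O(1)$ and $R(1)\ge\lambda R(0)$. By Jensen's inequality the expectation of the right-hand side is at most $2cT+O(\log T)$. Thus $\log(1+d/z)\le2c$, that is, $z\ge d/(\mathrm e^{2c}-1)$. Substitution in $a=dz+d(d+1)/2$ gives (13).

(ii) The conditional covariance of $\theta(t)$ is given by the Kalman filter, also when the regressors depend on past data [14]. Denote it by $\gamma^2Z(t)$. For $t\ge2$,

$$[Z(t)-I]^{-1}=Z^{-1}(t-1)+\gamma^2R_e^{-1}\varphi(t)\varphi^{\mathrm T}(t)$$

The matrices $Z(t)-I$ and $Z(t-1)$ differ by rank at most one, so Lemma 4 applies with $g(x)=1/x$. The sum telescopes, and we obtain

$$\frac1z-\frac1{z+d}\le\frac{\gamma^2d}{R_e}$$

Hence $(z+d/2)^2\ge R_e/\gamma^2+d^2/4$, which gives (14).

(iii) With $R_w=I$, let $\varphi(t)$ run periodically through an orthogonal basis of vectors of length $\sqrt d$. In steady state each co-ordinate of the error is updated once every $d$ steps. It is then multiplied by $\mathrm e^{-c}$ and receives noise of variance $(1-\mathrm e^{-c})^2R_e/d$. Summing the geometric series gives

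$$\lim_{t\to\infty}E\|\tilde\theta(t)\|^2=R_e\tanh(c/2)+\frac{\gamma^2d}{2}(d\coth c+1)$$

For $R_e=0$ this equals the bound (13). For $2\sinh(c/2)=d\gamma/\sqrt{R_e}$ it equals the bound (14). □

*Remark.* For small $\mu$, the bound (13) is $c\coth c$ times the value $\gamma^2d/(2\mu)$ predicted by (4). Likewise, for $S=R_w=I$, formula (4) promises the error $d\gamma\sqrt{R_e}$ at the optimal choice $\mu=\gamma/\sqrt{R_e}$. In the setting of (ii), every algorithm and every input miss this value by at least the factor $\sqrt{1+(\mu d)^2/4}$. On a delay line, the regressors in (iii) are produced by a periodic input with flat spectrum. Antweiler and Dörbecker [15] proposed such inputs for the normalized LMS algorithm.

## 4. APPROXIMATION OF THE ERROR COVARIANCE

We return to (A1)–(A3) and add the following condition.

**(A4)** $e(t)=b^{\mathrm T}\xi(t)$ for some $b\in\mathbb R^m$, so that $R_e=\|b\|^2$. The vector $\tilde\theta(0)\in L_2$ and the processes $\{w(t)\}$ and $\{\xi(t)\}$ are mutually independent. The $w(t)$ are uncorrelated, with mean zero and covariances $R_w(t)$.

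Thus the same innovations may drive both the noise and later regressors.

Let $\bar R(t)=ER(t)=\lambda^tR(0)+(1-\lambda^t)S$, $\bar P(t)=\bar R^{-1}(t)$ and $\bar F(t)=I-\mu\bar P(t)S$. The approximation used in Reference 1 is defined by $\hat\Pi(0)=\Pi(0)$ and

$$\hat\Pi(t)=\bar F(t)\hat\Pi(t-1)\bar F^{\mathrm T}(t)+\mu^2R_e\bar P(t)S\bar P(t)+\gamma^2R_w(t) \tag{16}$$

By a *quadratic form* we mean an expression

$$U=\sum_{i,j,\alpha,\beta}B_{i\alpha,j\beta}\,[\xi_\alpha(i)\xi_\beta(j)-\delta_{ij}\delta_{\alpha\beta}]$$

with deterministic matrix or vector coefficients. We put $|U|_*=(\sum\|B_{i\alpha,j\beta}\|^2)^{1/2}$. The following lemma is proved in Appendix III.

### Lemma 5

Assume (A1) and (A2), with $S=I$.

(i) If $U$ is a matrix-valued quadratic form, $V$ a vector-valued one and $x$ a deterministic vector, then

$$\|Ux\|_4\le C|U|_*\|x\|,\qquad \|UV\|_4\le C|U|_*|V|_*$$

(ii) If $\mu n\le1$, then $\Delta(t)\triangleq R(t)-\bar R(t)$ is a quadratic form with $|\Delta(t)|_*\le C\sqrt{\mu n}$.

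### Theorem 3

Assume (A1)–(A4) and $\mu n\le c_0$. Then for all $t\ge0$ and all $\gamma\ge0$

$$\big\|S^{1/2}[\Pi(t)-\hat\Pi(t)]S^{1/2}\big\|_{\rm tr}\le C\sqrt{\mu n}\ \operatorname{tr}[S\hat\Pi(t)] \tag{17}$$

where $c_0$ and $C$ depend only on $m$, $K$ and $\rho$.

*Proof.* Take $S=I$, so that $K^{-1}I\le\bar R(t)\le KI$. Define $\bar\theta(0)=\tilde\theta(0)$ and

$$\bar\theta(t)=\bar F(t)\bar\theta(t-1)-\mu\bar P(t)\varphi(t)e(t)+\gamma w(t)$$

The driving terms are orthogonal, so $\hat\Pi(t)=E[\bar\theta(t)\bar\theta^{\mathrm T}(t)]$. As in Reference 1, we multiply this recursion by $\bar R(t)$ and (15) by $R(t)$. With $M=\mu\sum_{k=1}^t\lambda^{t-k}\varphi(k)e(k)$ we find

$$R(t)\tilde\theta(t)=\lambda^tR(0)\tilde\theta(0)-M+\gamma\sum_{k=1}^t\lambda^{t-k}R(k)w(k) \tag{18}$$

$$\bar R(t)\bar\theta(t)=\lambda^tR(0)\tilde\theta(0)-M+\gamma\sum_{k=1}^t\lambda^{t-k}\bar R(k)w(k) \tag{19}$$

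From (19),

$$K^4\|\bar\theta(t)\|_2^2\ge\beta^2\triangleq\lambda^{2t}\|\tilde\theta(0)\|_2^2+\sum_{k=1}^t\lambda^{2(t-k)}[\mu^2dR_e+\gamma^2\operatorname{tr}R_w(k)] \tag{20}$$

Subtracting (19) from (18) gives

$$\tilde\theta(t)-\bar\theta(t)=P(t)\Delta(t)\bar P(t)M+\lambda^tP(t)U_0\tilde\theta(0)+\gamma\sum_{k=1}^t\lambda^{t-k}P(t)U_kw(k) \tag{21}$$

where $U_k=\Delta(k)-\Delta(t)\bar P(t)\bar R(k)$ and $\Delta(0)=0$.

The vector $M$ is a quadratic form with $|M|_*^2=\mu^2dR_e\sum_k\lambda^{2(t-k)}$. Hence $\Delta(t)\bar P(t)M$ is a polynomial vector. By Theorem 1 and Lemma 5, the first term of (21) has $L_2$-norm at most $C\sqrt{\mu n}\,\beta$.

The same two results give, for every deterministic $x$,

$$\|P(t)U_kx\|_2\le C\sqrt{\mu n}\,\|x\|$$

By independence we may apply this conditionally with $x=\tilde\theta(0)$ and with $x=w(k)$. The summands in the last term of (21) are orthogonal. Together with (20), this yields

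$$\|\tilde\theta(t)-\bar\theta(t)\|_2\le C\sqrt{\mu n}\,\beta\le C\sqrt{\mu n}\,\|\bar\theta(t)\|_2$$

Finally,

$$\|\Pi(t)-\hat\Pi(t)\|_{\rm tr}\le\|\tilde\theta(t)-\bar\theta(t)\|_2\,\big(\|\tilde\theta(t)\|_2+\|\bar\theta(t)\|_2\big)$$

and (17) follows. □

Note that $R_w(t)$ and $\Pi(0)$ are unrestricted. The relative bound (17) holds even if the drift or the initial error is confined to a single direction. We next specialize to the steady state.

### Theorem 4

Let the conditions of Theorem 3 hold with $R_w(t)=R_w$, and let $\Pi_*$ be given by (4). Then

$$\limsup_{t\to\infty}\big\|S^{1/2}[\Pi(t)-\Pi_*]S^{1/2}\big\|_{\rm tr}\le C\sqrt{\mu n}\ \operatorname{tr}[S\Pi_*] \tag{22}$$

If in addition $\gamma=0$ and $\{e(t)\}$ is independent of $\{\varphi(t)\}$, then for every $x\in\mathbb R^d$

$$\limsup_{t\to\infty}\big|x^{\mathrm T}[\Pi(t)-\Pi_*]x\big|\le C\sqrt{\mu n}\ x^{\mathrm T}\Pi_*x \tag{23}$$

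*Proof.* Since $\bar R(t)\to S$, (16) gives $\hat\Pi(t)\to2\Pi_*/(2-\mu)$. Thus (22) follows from (17).

For (23), take $S=I$ and $\|x\|=1$. The contribution of $\tilde\theta(0)$ to $\tilde\theta(t)$ tends to zero in $L_2$ by Theorem 1. Put

$$z=[P(t)-\bar P(t)]x=-P(t)\Delta(t)\bar P(t)x$$

By Theorem 1 and Lemma 5, $\|z\|_2\le C\sqrt{\mu n}$. Conditioning on the regressors gives

$$E(z^{\mathrm T}M)^2\le\mu R_e\,E[z^{\mathrm T}R(t)z]=-\mu R_e\,E[z^{\mathrm T}\Delta(t)\bar P(t)x]\le C\mu R_e\,\mu n$$

Since $E(x^{\mathrm T}\bar P(t)M)^2\to\mu R_e/(2-\mu)$, (23) follows. □

For an FIR model, (23) applied to the real and imaginary parts of $(\mathrm e^{\mathrm i\omega},\dots,\mathrm e^{\mathrm id\omega})$ gives the variance of the estimated frequency response at each frequency $\omega$.

Theorems 2 and 3 together determine the range of validity of the approximation.

### Theorem 5

Consider a sequence of models satisfying (A1)–(A4) with common $m$, $K$ and $\rho$, with $n\le Kd$ and with $\mu\to0$. For each model let

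$$\delta=\sup_{t\ge1,\ \gamma>0,\ R_w>0}\ \frac{\|S^{1/2}[\Pi(t)-\hat\Pi(t)]S^{1/2}\|_{\rm tr}}{\operatorname{tr}[S\hat\Pi(t)]}$$

where $R_w(t)=R_w$, and $\delta=\infty$ if some $\Pi(t)$ is not finite. Then $\delta\to0$ if and only if $\mu d\to0$.

*Proof.* Sufficiency is Theorem 3. For necessity take $R_w=S^{-1}$. Then

$$\operatorname{tr}[S\hat\Pi(t)]\to\frac{d(\mu^2R_e+\gamma^2)}{1-\lambda^2}\qquad(t\to\infty)$$

Comparing with (13) and letting $\gamma\to\infty$, we get

$$1+\delta\ge\tfrac12(1-\lambda^2)\,d\coth c=(1+o(1))\,c\coth c$$

The function $c\coth c$ is strictly increasing and tends to $1$ as $c\to0$. Hence $\delta\to0$ forces $c\to0$. Since $\mu d\le c$, the proof is complete. □

## 5. CONCLUSIONS

The central result is Theorem 3. For linearly generated regressors, the accuracy of the classical tracking formulae is controlled by the single number $\mu n$, during the transient as well as in steady state, and also when past noise enters the regressors. By Theorem 5, the resulting condition $\mu d\to0$ is exact when $n=O(d)$. The tool behind these results is Theorem 1, which takes the place of a uniform bound on $\|P(t)\|_p$.

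The results have three limitations.

- The constants produced by the proofs are far too conservative for numerical design.
- The general bound is in the trace norm. Accuracy in every direction is proved only under the additional assumptions of (23).
- The upper bounds need regressors that are linear in the innovations and independent of the parameter increments. They cover drifting FIR systems and constant ARX systems, but not ARX systems whose own dynamics drift. For fixed $d$, Reference 1 admits nonlinear and non-stationary regressors that are excluded here.

The proof of (11) uses linearity only through Lemma 3, which suggests where an extension to such regressors should begin.

## APPENDIX I: PROOF OF LEMMA 1

We first bound a trace for complex Gaussian data. We then pass to a matrix bound, and finally to general innovations.

Let $p=2\nu$ and $D=4p$. Let $g^1,\dots,g^{L_0}$ be independent $\mathbb C^m$-valued sequences on $\mathbb Z_D$ whose entries are independent standard circular Gaussian variables. The integer $L_0$ is chosen below. For $x:\mathbb Z_D\to\mathbb C^m$ write $(g*x)(t)=\sum_jg(t-j)^{\mathrm T}x(j)$, and define

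$$\Gamma_qx=p^{-1/2}\big((g^l*x)(t)\big)_{l\le L_0,\ q\le t<D}$$

Let $\mathcal X_q$ be the space of sequences supported in $[0,q)$. Let $N_q$ be the matrix of the Hermitian form $\|\Gamma_qx\|^2$ on $\mathcal X_q$.

**Step 1: localization in frequency.** Fix $1\le k\le p$, and put $\eta=\mathrm e^{-12k}$ and $r=\lfloor p/k\rfloor\ge p/(2k)$. Let $\chi$ be the $k$-fold convolution of the indicator of $[0,r)$, normalized so that $\|\chi\|=1$. It is supported in $[0,p)$. Its unitary discrete Fourier transform satisfies, for $0<|j|\le D/2$,

$$|\hat\chi(j)|\le|r\sin(\pi j/D)|^{-k}\le(4k/|j|)^k$$

With $K_0=\lceil32\mathrm e^{60}\rceil$ it follows that

$$\sum_{|j|>K_0k}|\hat\chi(j)|^2\le2K_0(4/K_0)^{2k}\le(32/K_0)^k\le\eta^5 \tag{24}$$

For $a\in\mathbb Z_D$, let $C_a:\mathcal X_p\to\mathcal X_{2p}$ be convolution with $\mathrm e^{2\pi\mathrm iat/D}\chi(t)$. Let $B_a$ be the orthogonal projection on the frequencies within distance $K_0k$ of $a$. Its rank is at most $3mK_0k$.

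Convolutions commute, and the values of $g*C_ax$ on $[2p,D)$ involve only the values of $g*x$ on $[p,D)$. Parseval's identity therefore gives

$$\frac1D\sum_a\|C_ax\|^2=\|x\|^2,\qquad \frac1D\sum_a\|\Gamma_{2p}C_ax\|^2\le\|\Gamma_px\|^2 \tag{25}$$

Since $E\|\Gamma_{2p}z\|^2=2L_0\|z\|^2$ for fixed $z$, we also have, by (24),

$$\|C_a\|_F^2=mp,\qquad \|(I-B_a)C_a\|_F^2\le mp\eta^5,\qquad E\|\Gamma_{2p}(I-B_a)C_a\|_F^2\le2L_0mp\eta^5 \tag{26}$$

**Step 2: one frequency band.** Let $\Omega_a$ be the event that some unit vector $x\in\mathcal X_{2p}$ satisfies

$$\|\Gamma_{2p}B_ax\|+\|(I-B_a)x\|<\eta$$

We claim that $\Pr(\Omega_a)\le C\eta^3$ if $L_0=18mK_0+3$.

Let $\mathcal Z$ be the set of vectors $B_ax$ with $x\in\mathcal X_{2p}$, $\|x\|=1$ and $\|(I-B_a)x\|<\eta$. Fix $z=B_ax\in\mathcal Z$, and denote cyclic shifts by subscripts.

We use Mahler's inequality [16] for the Euclidean norms of the coefficients of two polynomials,

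$$\|f_1f_2\|\ge2^{-\deg f_1-\deg f_2}\|f_1\|\,\|f_2\|$$

It holds because the Mahler measure is multiplicative and lies between $2^{-\deg f}\|f\|$ and $\|f\|$. Each channel of $x$, restricted to a residue class modulo $r$, is a polynomial of degree less than $4k$. The shifts $x_{jr}$, $j<k$, do not wrap around. Hence every unit vector $(q_0,\dots,q_{k-1})$ satisfies

$$\Big\|\sum_jq_jz_{jr}\Big\|\ge\Big\|\sum_jq_jx_{jr}\Big\|-\sqrt k\,\eta\ge2^{-5k}-\sqrt k\,\eta\ge2^{-5k-1}$$

Given a subspace $\mathcal V$ of dimension $k-1$ and a shift $t$, choose $q$ so that $\sum_jq_jz_{t+jr}$ is orthogonal to $\mathcal V$. The Schwarz inequality then gives

$$\sum_{j<k}\operatorname{dist}^2(z_{t+jr},\mathcal V)\ge2^{-10k-2} \tag{27}$$

Let $\sigma_1\ge\sigma_2\ge\cdots$ be the eigenvalues of the covariance matrix of the part of $\Gamma_{2p}z$ that comes from one sequence $g^l$. They are the eigenvalues of $p^{-1}$ times the Gram matrix of $z_0,\dots,z_{2p-1}$. By the Eckart–Young theorem, and by (27) for $t=0,\dots,r-1$,

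$$\sum_{j\ge k}\sigma_j=\min_{\dim\mathcal V=k-1}\frac1p\sum_{t<2p}\operatorname{dist}^2(z_t,\mathcal V)\ge\frac{2^{-10k}}{8k}\ge k\eta$$

It follows that $\prod_j(1+\sigma_j/\eta^2)\ge\eta^{-k}$. This is immediate if $\sigma_k\ge\eta$. Otherwise it follows from $\log(1+\sigma_j/\eta^2)\ge(\sigma_j/\eta)\log(1+1/\eta)$ for $j\ge k$. Therefore

$$\Pr(\|\Gamma_{2p}z\|\le2\eta)\le\mathrm e^4E\exp(-\|\Gamma_{2p}z\|^2/\eta^2)=\mathrm e^4\prod_j(1+\sigma_j/\eta^2)^{-L_0}\le\mathrm e^4\eta^{kL_0}$$

The set $\mathcal Z$ contains an $\eta^2$-net with at most $(3/\eta^2)^{6mK_0k}\le\eta^{-18mK_0k}$ points. On $\Omega_a$, either some net point has $\|\Gamma_{2p}z\|\le2\eta$, or $\|\Gamma_{2p}B_a\|>1/\eta$. The first event has probability at most $\mathrm e^4\eta^{3k}$. The second has probability at most $\eta^4E\|\Gamma_{2p}B_a\|_F^4\le Ck^2\eta^4$. This proves the claim.

**Step 3: the trace.** Let $Q$ be the spectral projection of $N_p$ for $[0,\eta^2/6]$, and let $n_k$ be its rank. Outside $\Omega_a$,

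$$\|C_aQ\|_F^2\le3\eta^{-2}\big(\|\Gamma_{2p}C_aQ\|_F^2+\|\Gamma_{2p}(I-B_a)C_a\|_F^2+\|(I-B_a)C_a\|_F^2\big)$$

On $\Omega_a$ we use $\|C_aQ\|_F^2\le mp$. Averaging over $a$ and applying (25), (26) and Step 2, we get

$$En_k\le\tfrac12En_k+Cp\eta^3$$

Thus $En_k\le Cp\,\mathrm e^{-36k}$ for $1\le k\le p$. Grouping the eigenvalues according to the thresholds $\mathrm e^{-24k}/6$ yields

$$E\operatorname{tr}(N_p+p^{-1}I)^{-1}\le Cp+C\sum_{k<p}\mathrm e^{24k}En_k+p\,En_p\le Cp \tag{28}$$

**Step 4: the matrix bound.** Put $\Sigma=E(N_\nu+p^{-1}I)^{-1}$. Multiplying every $g^l_\alpha(t)$, $0\le t<D$, by $\mathrm e^{\mathrm i(\omega t+\vartheta_\alpha)}$ preserves the law of the data. No wrap-around occurs in $N_\nu$, so this operation conjugates $N_\nu$ by the diagonal matrix with entries $\mathrm e^{\mathrm i(\vartheta_\alpha-\omega j)}$. Since $\omega$ and the $\vartheta_\alpha$ are arbitrary, $\Sigma$ is diagonal.

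For $z\in\mathcal X_\nu$ and $0\le j<\nu$ we have $z_j\in\mathcal X_p$ and $\|\Gamma_pz_j\|\le\|\Gamma_\nu z\|$. The formula $x^*A^{-1}x=\sup_z(2\operatorname{Re}x^*z-z^*Az)$ then gives

$$x^*(N_\nu+p^{-1}I)^{-1}x\le x_j^*(N_p+p^{-1}I)^{-1}x_j,\qquad x\in\mathcal X_\nu$$

Take $x$ to be a co-ordinate vector, average over $j$ and use (28). Every diagonal entry of $\Sigma$ is then at most $C$, so $\Sigma\le CI$.

**Step 5: real innovations.** Put $L=16L_0$, and let $\Psi$ be the matrix with rows $\nu^{-1/2}\psi^{\mathrm T}(k)$, $s<k\le s+L\nu$.

Suppose first that $\xi$ is Gaussian. Cut $\xi(s),\dots,\xi(s+L\nu-1)$ into $2L_0$ stretches of length $D$, and use them as the real and imaginary parts of the sequences $\sqrt2g^l$. Since $|a+\mathrm ib|^2/2\le|a|^2+|b|^2$, we have $N_\nu\le\Psi^{\mathrm T}\Psi$. Also $p^{-1}\le\varepsilon=\nu^{-1/5}$. Step 4 therefore proves the lemma in this case.

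For general $\xi$ we use Lindeberg's replacement method on $x^{\mathrm T}(\Psi^{\mathrm T}\Psi+\varepsilon I)^{-1}x$, with $\|x\|=1$. This function is $\varepsilon^{-1/2}$ times the imaginary part of a diagonal matrix element of

$$\left(\begin{bmatrix}0&\Psi^{\mathrm T}\\ \Psi&0\end{bmatrix}-\mathrm i\sqrt\varepsilon\,I\right)^{-1}$$

Changing one innovation by a vector $u$ changes $\Psi$ by at most $\|u\|/\sqrt\nu$ in norm. The third derivative in that direction is therefore at most $6\varepsilon^{-5/2}\nu^{-3/2}\|u\|^3$.

Replace the at most $(L+1)\nu$ innovations, one at a time, by Gaussian vectors with the same first two moments. By Taylor's formula the expectation changes by at most $C\varepsilon^{-5/2}\nu^{-1/2}=C$. □

## APPENDIX II: PROOF OF LEMMA 2

We use the trace exponential method of Ahlswede and Winter [17]. Let $\mathscr F_s=\sigma\{\xi(k),k\le s\}$ and $\eta=\max(K,16C_1)$. For $J=(s,s+\ell]$ put

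$$A_J=\frac1\nu\sum_{k\in J}\varphi(k)\varphi^{\mathrm T}(k),\qquad \omega_J=\sum_{k=s+\nu+1}^{s+\ell}\|\varphi(k)-\varphi^\circ(k)\|$$

If $\omega_J^2\le\varepsilon$, then $A_J+2\varepsilon I\ge Y_J/2$. For $\nu_0$ large we have $2\varepsilon\le1/\eta$. Hence, in all cases,

$$\mathrm e^{-\eta A_J}\le(I+\eta A_J)^{-1}\le\frac2\eta Y_J^{-1}+\varepsilon^{-1/2}\omega_JI$$

For $s'\ge s$ we have $E[\zeta(s')\mid\mathscr F_s]\le\rho^{s'-s}\zeta(s)+C$. So (6) gives

$$E[\omega_J\mid\mathscr F_s]\le C\nu\rho^{\nu/2}(1+\zeta(s))$$

Put $V(s)=1+\zeta(s)/\nu$. The matrix $Y_J$ is independent of $\mathscr F_s$. By (7), for $\nu_0$ large,

$$E[\mathrm e^{-\eta A_J}\mid\mathscr F_s]\le\tfrac14V(s)I,\qquad E[\zeta(s+\ell)/\nu\mid\mathscr F_s]\le\tfrac14V(s)$$

Since $\mathrm e^{-\eta A_J}\le I$, these inequalities imply

$$E[V(s+\ell)\,\mathrm e^{-\eta A_J}\mid\mathscr F_s]\le\tfrac12V(s)I \tag{29}$$

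Let $r\le t/\ell$, and let $A$ be the sum of the $A_J$ over the $r$ consecutive intervals that end at $t$. Apply the Golden–Thompson inequality $\operatorname{tr}\mathrm e^{X+Y}\le\operatorname{tr}(\mathrm e^X\mathrm e^Y)$ and (29) repeatedly, starting from the last interval. Since $V\ge1$ and $EV(s)\le C$, this gives

$$E\operatorname{tr}\mathrm e^{-\eta A}\le Cd\,2^{-r}$$

Now $R(t)\ge\mu\nu\lambda^{r\ell}A$, so Markov's inequality yields

$$\Pr\big(\|P(t)\|>\eta(\mu\nu)^{-1}\lambda^{-r\ell}\big)\le Cd\,2^{-r}$$

For $r>t/\ell$ the event is empty, because $R(t)\ge\lambda^tI/K$, $\eta\ge K$ and $\mu\nu\le1$. Summing over $r$ and using $\lambda^{-10\ell}\le3/2$ proves the lemma. □

## APPENDIX III: PROOF OF LEMMA 5

(i) It suffices to treat finite sums. Expand $E\|UV\|^4$. Each term is the expectation of a product of eight centred factors $\xi_\alpha(i)\xi_\beta(j)-\delta_{ij}\delta_{\alpha\beta}$, multiplied by a scalar that is bounded by the product of the eight coefficient norms.

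By (A1) the expectation is at most $C$ in absolute value. It vanishes unless every time index occurs in at least two of the factors. Group the terms by their channel indices and by the pattern of coincidences among their time indices. There are at most $C$ groups.

Within a group, sum over one time index at a time. Each index occurs in at least two factors, so the Schwarz inequality bounds the sum by the product of the $\ell_2$-norms of the factors that contain it. The total is at most $C|U|_*^4|V|_*^4$. The proof for $Ux$ is the same, with four factors.

(ii) Let $\pi_k=\mu\lambda^{t-k}$ for $1\le k\le t$, and $\pi_k=0$ otherwise. The coefficients of $\Delta(t)$ are

$$B_{i\alpha,j\beta}=\sum_k\pi_kH^\alpha_{k-i}(H^\beta_{k-j})^{\mathrm T}$$

where $H_l^\alpha$ is column $\alpha$ of $H_l$, and $H_l=0$ for $l\le0$. Put $H^{[r]}=[H_{rn+1},\dots,H_{rn+n}]$ for $r\ge0$. By (A2), $\sum_r\|H^{[r]}\|\le1+K/(1-\rho)$.

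Consider the part of $B_{i\alpha,j\beta}$ for which $k-i$ lies in the $r$th group of lags and $k-j$ in the $r'$th. It is a product of a submatrix of $H^{[r]}$, a diagonal matrix of weights and a transposed submatrix of $H^{[r']}$. Its norm is therefore at most

$$\|H^{[r]}\|\,\|H^{[r']}\|\max_{rn<k-i\le rn+n}\pi_k$$

For each $i$ it is non-zero for at most $2n$ values of $j$. The squares of the maxima, summed over $i$, are at most $n\mu^2+\mu^2/(1-\lambda^2)\le2\mu$. Minkowski's inequality over $(r,r')$ now gives

$$|\Delta(t)|_*\le2m\sqrt{\mu n}\,\Big(\sum_r\|H^{[r]}\|\Big)^2\le C\sqrt{\mu n}\qquad\square$$
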